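# Certificates for Counterfactuals: Verifying a Class with $m$ Free Functions from $m+1$ Covariate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual map can reproduce the outcome distribution in every covariate stratum and still be wrong for almost every individual. We show that this happens only in exceptional populations once there are enough strata, and we determine how many are enough. Every class of smooth maps has a number $m$ of free functions. It is $1$ for triangular maps and for gradients of convex functions, and $d$ for all diffeomorphisms of $\mathbb R^d$. Fix any true causal model without hidden confounding, and slightly reweight each stratum at random. The mechanism need not be invertible or continuous, and the covariate may act directly on the outcome. With $m+1$ strata, the individual-level squared error of every regular map in the class is bounded by its observable misfit to the power $1-\varepsilon$. The exponent cannot exceed one. Passing the distributional test therefore verifies the map, the class and the exclusion restriction together, and a correct class can be learned at a nearly parametric rate. With fewer than $m$ strata, no polynomial bound holds for any freely parametrised class.

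## 1 Introduction

Suppose a trial records several laboratory values for each patient under one of two treatments. A model is fitted that turns a patient's values under control into predicted values under treatment. Can the trial tell us whether these predictions are right for individual patients? No patient is seen under both treatments, so the prediction error is never observed.

Braun, Daoud and Peña (2026) propose a check based on covariates: the fitted map should carry the control distribution to the treated distribution in every stratum. They assume that the true mechanism is bijective and that the covariate has no direct effect on the outcome. They show that a map passes the check exactly when it equals the true map up to a symmetry of the conditional distributions.

Failing this check is informative, but passing it is hard to interpret. The symmetry group can be infinite-dimensional, and the two assumptions can be false. Moreover, a finite sample shows only that the misfit is small, and their analysis of what this implies covers one family of rotations.

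In this work, we turn the check into a bound on the individual error. We drop both assumptions and ask instead that the composition of the strata is not tuned to the mechanism. Our results are as follows.

- **Certification (Section 4, Theorem 5).** For any class with $m$ free functions, $m+1$ covariate values give a nearly linear bound on the individual squared error in terms of the misfit. The constant does not depend on how the potential outcomes are coupled.
- **Soundness and estimation (Corollaries 6 and 7).** In almost every population, a map in the class passes the test if and only if it is correct for almost every individual. The bound applies to maps fitted on the same data and gives the rate $n^{-1/2+\varepsilon}$ in every dimension.
- **Sharpness (Section 5, Theorem 9 and Proposition 10).** With fewer than $m$ values, a freely parametrised class contains wrong maps whose misfit is smaller than every power of their error. For each $m\ge1$, there is a class for which $m$ values do not suffice.
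- **Examples (Section 6).** In any dimension, two covariate values suffice for triangular maps with unknown ordering, and three suffice for optimal transport models with unknown reference distribution.

## 2 Background and Problem Setup

We first describe the model and the two quantities that we will compare.

**Notation.** Smooth means $C^\infty$, and $\mathrm{Diff}$ is the set of smooth diffeomorphisms of $\mathbb R^d$. A *class* is a non-empty subset of $\mathrm{Diff}$. The closed ball of radius $b$ about the origin is $B_b$. The $r$-jet of $g$ at $x$ is $j^r_xg=(\partial^\gamma g(x))_{|\gamma|\le r}$. For scalar $g$ it has $N_r=\binom{r+d}{d}$ entries. We write $\mathcal P_R$ for the polynomials of degree at most $R$, with the Euclidean norm of the coefficients. If $Y$ has density $p$, then $T^{-1}(Y)$ has density
$$T^*p=(p\circ T)\,|\det DT|.$$

**Problem setup.** A structural causal model (SCM) generates a covariate $V\in\{1,\dots,K\}$, a treatment $A\in\{0,1\}$ and an outcome $Y\in\mathbb R^d$. The latent variable $U$ takes values in an arbitrary measurable space and has law $\mu_v$ given $V=v$.

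**Assumption 1.**

1. $Y=f_{A,V}(U)$ for measurable functions $f_{a,v}$.
2. $U\perp\!\!\!\perp A\mid V$, and every pair $(a,v)$ has positive probability.
3. The law of $Y$ given $A=1,V=v$ has a smooth positive density $q_v$.

The potential outcomes are $Y_a=f_{a,V}(U)$. Assumption 1 allows any conditional law of $Y_0$ given $(Y_1,V)$.

**Definition 2 (Tilted population).** Let $w(y)=e^{-|y|^2}$ and fix a degree $R$. Choose $\sigma>0$ so small that $|wp|\le1/2$ for all $p\in\mathcal P_R$ with $\|p\|\le\sigma$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from this ball, and put $g_v=1+w\theta_v$. The *tilted population* has the same mechanism and the same law of $(A,V)$, and has latent laws
$$\mu_v^\theta(du)\propto g_v(f_{1,v}(u))\,\mu_v(du).$$

A tilt changes how common each type of individual is, and leaves each individual's potential outcomes unchanged. It is finite-dimensional and can be arbitrarily small. Unless stated otherwise, expectations refer to the tilted population, and $\nu_{a,v}$ is its law of $Y$ given $A=a,V=v$.

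**Definition 3 (Misfit and error).** For $T\in\mathrm{Diff}$ and $b\ge1$, let
$$\Delta_b(T)=\max_v\sup_\psi\Big|\int\psi\,d\nu_{0,v}-\int\psi\circ T^{-1}\,d\nu_{1,v}\Big|,$$
$$\mathrm{Err}_b(T)=\max_v\mathbb E\big[\mathbf 1\{Y_0\in B_b\}\min(1,|T(Y_0)-Y_1|^2)\,\big|\,V=v\big].$$
The supremum is over smooth $\psi$ supported in $B_{b+3}$ with $\|\psi\|_{C^d}\le1$. We say that $T$ *passes the test* if $T_\#\nu_{0,v}=\nu_{1,v}$ for all $v$.

The misfit $\Delta_b$ depends only on the observed distribution, whereas $\mathrm{Err}_b$ involves both potential outcomes of one individual. Passing the test is equivalent to $\Delta_b(T)=0$ for all $b$. It is also equivalent to the conditional independence tested by Braun et al. (2026), with outcome functions $\mathrm{id}$ and $T$.

## 3 Related Work

**Identification from several distributions.** The closest work is Braun et al. (2026). Adapting a condition of Nasr-Esfahany et al. (2023), they identify a bijective mechanism from $d+1$ strata under a determinant condition that must hold everywhere. Shrestha and Fu (2024) match several conditional distributions to identify domain translations. Botvinick-Greenhouse and Yang (2026) show that more than $2d+1$ densities from an open dense set determine a diffeomorphism of a compact manifold. For categorical outcomes, Wu and Mao (2025) identify the joint law of the potential outcomes from several trials. All of these assume that one map or transition kernel is shared by the strata. Here that is a conclusion.

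**Identification within structured classes.** Triangular maps (Chen and Du, 2025) and optimal transport maps (De Lara et al., 2024; Ribeiro et al., 2025) give unique counterfactuals when the class is correct. Xi and Bloem-Reddy (2023) describe the indeterminacy of a generative model as an intersection of two sets of transformations. Shrestha et al. (2026) combine Jacobian sparsity with one paired observation, and Syrota et al. (2026) show that a generic density breaks the isometries of a compact manifold. Theorem 5 applies to every class and does not assume that the class contains the truth.

**Genericity and tools.** Experiments do not in general determine counterfactuals (Bareinboim et al., 2022). We fix the mechanism first and draw the population afterwards, in the spirit of generic faithfulness (Meek, 1995) and of the independence of cause and mechanism (Janzing and Schölkopf, 2010). Polynomial perturbations combined with a covering argument come from the theory of prevalence (Sauer et al., 1991; Hunt et al., 1992). The number of free functions is the differential dimension of Ritt and Kolchin (Kolchin, 1973). The last step of the main proof uses the test-function argument of Korovkin (1960). The converse treats underdetermined differential operators algebraically, as in Gromov (1986, §2.3.8).

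## 4 Certification of Counterfactual Maps

A count of Taylor coefficients explains the threshold. Matching $K$ pairs of densities to order $r$ at a point imposes $KN_r$ equations. A map built from $m$ arbitrary functions of $d$ variables has about $mN_r$ coefficients with which to meet them. For $K>m$, an accidental match should therefore be rare.

The count alone is not a proof. A tilt moves the distributions in both arms, and an arbitrary coupling can make these movements cancel. We show that, in each stratum, all maps for which they nearly cancel are close to one another (Lemma 16).

**Definition 4 (Free functions).** A set $I\subseteq\{1,\dots,d\}$ is *free* in a class $\mathcal C$ if no non-zero real polynomial in $x$ and finitely many derivatives $\partial^\gamma T_i(x)$, $i\in I$, vanishes for all $T\in\mathcal C$ and all $x$. The *number of free functions* $m(\mathcal C)$ is the largest size of a free set.

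Thus $m(\mathcal C)$ is the largest number of coordinates that the class does not constrain by an algebraic differential equation. It is defined for every class and is at most $d$.

For fixed $b$, we call $T$ *$(L,M)$-regular* if $\|T\|_{C^L(B_{b+3})}\le M$ and $|\det DT|\ge1/M$ on $B_{b+3}$. This can be checked on the fitted map.

**Theorem 5 (Certification).** *Let $\mathcal C$ be any class and let $K>m(\mathcal C)$. There is $R_0=R_0(\mathcal C,K)$ with the following property. Fix $R\ge R_0$, $\sigma$ as in Definition 2, and $\varepsilon\in(0,1)$. Then there is an integer $L$ such that, for all $b,M\ge1$, all $\eta\in(0,1)$ and every SCM satisfying Assumption 1, the following hold with probability at least $1-\eta$ over $\theta$, simultaneously for all $(L,M)$-regular $T\in\mathcal C$.*

*(i) The individual error satisfies*
$$\mathrm{Err}_b(T)\le C\,\Delta_b(T)^{1-\varepsilon}.$$

*(ii) If $Y_1=T_v(Y_0)$ almost surely in stratum $v$ for some $(L,M)$-regular $T_v\in\mathrm{Diff}$, then*
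$$\sup_{B_b}|T-T_v|\le C\,\Delta_b(T)^{1-\varepsilon}.$$

*The constant $C$ depends on the class and the parameters above. It depends on the SCM only through $q_1,\dots,q_K$.*

The last sentence matters because no class is exactly right in practice. One constant covers all couplings, including those arbitrarily close to a map in the class. Setting the misfit to zero gives the following statement.

**Corollary 6 (Soundness of the test).** *Let $K>m(\mathcal C)$ and $R\ge R_0$, and fix an SCM satisfying Assumption 1. For almost every $\theta$, a map $T\in\mathcal C$ passes the test if and only if $Y_1=T(Y_0)$ almost surely. In particular, at most one map in $\mathcal C$ passes.*

A passing map therefore shows that the potential outcomes are linked by a bijection, that this bijection is the same in every stratum, and that it lies in $\mathcal C$. This holds however large the symmetry group is.

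For finite samples, suppose that we have $n$ independent observations for each pair $(a,v)$. Let $\widehat\Delta_b$ be the misfit computed from the empirical distributions.

**Corollary 7 (Finite samples).** *Let $\theta$ lie in the event of Theorem 5, let $\alpha\in(0,1)$, and put $\delta_n=\sqrt{\log(2/\alpha)/n}$. With probability at least $1-\alpha$ over the sample, every $(L,M)$-regular $T\in\mathcal C$ satisfies*
$$\mathrm{Err}_b(T)\le C'\big(\widehat\Delta_b(T)+\delta_n\big)^{1-\varepsilon}.$$
*Suppose also that $Y_1=T^f(Y_0)$ for one of these maps $T^f$, and that $\widehat T$ minimises $\widehat\Delta_b$ among them up to $\delta_n$. Then on the same event,*
$$\sup_{B_b}|\widehat T-T^f|\le C'\delta_n^{1-\varepsilon}.$$

The bound is uniform over maps, so one sample can be used both to fit a map and to certify it.

## 5 Sharpness of the Threshold

Definition 4 only sees the equations that a class satisfies. For a converse, we also need to be able to vary the free functions locally.

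**Definition 8 (Freely parametrised class).** Let $F_0,F_1$ be polynomial maps and write $h_a[\phi](u)=F_a(u,j^s_u\phi)$ for $\phi\in C^\infty(\mathbb R^d,\mathbb R^l)$. Let $\Phi$ be a non-empty set of such $\phi$ with $h_0[\phi],h_1[\phi]\in\mathrm{Diff}$. Suppose that, for each $\phi\in\Phi$ and each compact set, all sufficiently $C^\infty$-small perturbations of $\phi$ supported in that set remain in $\Phi$. Then the class
$$\{h_1[\phi]\circ h_0[\phi]^{-1}:\phi\in\Phi\}$$
is *freely parametrised*.

Examples are all diffeomorphisms, the maps that change only a given set of coordinates, and the counterfactual maps of optimal transport outcome functions $h_a=\nabla\phi_a$.

**Theorem 9 (Too few covariate values).** *Suppose that $\mathcal C$ contains a freely parametrised class with more than $K$ free functions. Fix $b$ and smooth positive densities $q_1,\dots,q_K$. There is $T^f\in\mathcal C$ such that the following holds in the model with $\mu_v=q_v$, $f_{1,v}=\mathrm{id}$ and $f_{0,v}=(T^f)^{-1}$.*

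*For all large $R$ and almost every $\theta$, there is a smooth curve $T_t\in\mathcal C$ with $T_0=T^f$, equal to $T^f$ outside a fixed compact set, such that as $t\to0$,*
$$\mathrm{Err}_b(T_t)\ge ct^2,\qquad \max_v\|(T_t)_\#\nu_{0,v}-\nu_{1,v}\|_{\mathrm{TV}}=O(|t|^N)\quad\text{for every }N.$$
*Here $c>0$.*

No bound $\mathrm{Err}_b\le C\Delta_b^\gamma$ with $\gamma>0$ is then possible, even though the model is bijective and the class is correct. A different test would not help. For $t=n^{-\gamma}$, the models with true maps $T^f$ and $T_t$ give samples of size $n$ whose total variation distance tends to zero.

Two further features of Theorem 5 cannot be improved. For $1\le m\le d$, let $\mathcal B_m$ consist of the diffeomorphisms whose first $d-m$ coordinates depend only on the first $d-m$ arguments. This class has $m$ free functions (Proposition 11).

**Proposition 10 (Exponent and boundary case).**

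*(i) For no class can the exponent in Theorem 5(i) be replaced by a number greater than one.*

*(ii) Let $1\le m\le d$ and $K=m$. There is an SCM such that, for every $\theta$, some $T\in\mathcal B_m$ passes the test although $P(Y_1\ne T(Y_0))>0$.*

## 6 Examples

We now count the free functions of the classes in common use.

**Proposition 11 (Counting free functions).** *We have $m(\mathcal B_m)=m$, and in particular $m(\mathrm{Diff})=d$. The triangular monotone maps in a given ordering have one free function, and so do the gradients of convex functions. For any classes,*
$$m(\mathcal C\cup\mathcal C')=\max\{m(\mathcal C),m(\mathcal C')\},\qquad m(\mathcal C^{-1})=m(\mathcal C),$$
$$m(\mathcal C\circ\mathcal C')\le m(\mathcal C)+m(\mathcal C').$$

| Class of counterfactual maps | Covariate values that suffice |
|---|---|
| Triangular monotone, ordering unknown | $2$ |
| Gradient of a convex function | $2$ |
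| Optimal transport outcome functions, reference unknown | $3$ |
| Composition of $j$ triangular or convex-gradient layers | $j+1$ |
| Block triangular, last block of size $m$ | $m+1$ |
| All diffeomorphisms | $d+1$ |

**Unknown reference distribution.** Braun et al. (2026) show that optimal transport counterfactuals depend on the reference distribution. Over all references, the smooth counterfactual maps have the form $\nabla\phi_1\circ(\nabla\phi_0)^{-1}$ and so have at most two free functions. Three covariate values therefore remove the ambiguity in almost every population.

**One follow-up measurement.** Suppose that the outcome is a vector followed by one later scalar measurement, and that the counterfactual of the vector does not depend on the later value. This is the class $\mathcal B_1$. A binary covariate then identifies the counterfactual map of the vector, although that map is an arbitrary diffeomorphism of $\mathbb R^{d-1}$.

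## 7 Discussion

Genericity replaces the structural assumptions, and it is itself an assumption. Any observed distribution is also produced by a model with conditionally independent potential outcomes. Theorem 5 says that a fixed mechanism imitates a wrong map in the class only for exceptional populations. Such populations can arise for a structural reason. For example, if $Y_0$ and $Y_1$ add independent copies of the same noise to one latent state, then the identity passes the test and is wrong. A tilt breaks this coincidence because it also reweights the noise. The theorem is therefore relevant when differences between strata can reach every source of variation in the treated outcome.

The constants deteriorate as $\sigma$ decreases, and the required smoothness $L$ grows as $\varepsilon$ decreases. We have not optimised either and make no claim about practical sample sizes. We also do not decide the case $K=m(\mathcal C)$ for every class.

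## Appendix A. Proofs

### A.1 Free Functions

Let $Z_r$ be the smallest real algebraic set containing $\{(x,j^r_xT):x\in\mathbb R^d,\ T\in\mathcal C\}$. We use three known results. The first two concern differential polynomials in $T_1,\dots,T_d$ over $\mathbb R(x)$.

- **Decomposition** (Ritt–Raudenbush; Kolchin, 1973, Ch. III). A proper radical differential ideal is a finite intersection of prime differential ideals.
- **Dimension** (Kolchin, 1973, §II.12). Modulo a prime differential ideal $\mathfrak p$, the derivatives of order at most $r$ have transcendence degree $m_{\mathfrak p}N_r+O(r^{d-1})$ over $\mathbb R(x)$. Here $m_{\mathfrak p}$ is the largest size of a set $I$ such that $\mathfrak p$ contains no non-zero differential polynomial in $(T_i)_{i\in I}$.
- **Covering** (Yomdin and Comte, 2004, Ch. 5). Let $Z$ be a real algebraic set. For $0<\tau\le s$, any subset of $Z$ of diameter at most $s$ is covered by $C_Z(s/\tau)^{\dim Z}$ sets of diameter at most $\tau$.

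**Lemma 12.** $\dim Z_r=m(\mathcal C)N_r+O(r^{d-1})$.

*Proof.* The differential polynomials that vanish on $\mathcal C$ after clearing denominators form a proper radical differential ideal. Write it as $\bigcap_j\mathfrak p_j$. If each $\mathfrak p_j$ contains a non-zero differential polynomial in $(T_i)_{i\in I}$, then the intersection contains their product. Hence $m(\mathcal C)=\max_jm_{\mathfrak p_j}$.

The vanishing ideal of $Z_r$ is the intersection of the primes $\mathfrak p_j\cap\mathbb R[x,j^rT]$. Their quotients have dimensions $d+m_{\mathfrak p_j}N_r+O(r^{d-1})$, and $\dim Z_r$ is the largest of these. ∎

#### A.1.1 Proposition 11: Counting free functions

*Proof.* In $\mathcal B_m$ we have $\partial_dT_i=0$ for $i\le d-m$, so these coordinates belong to no free set. Small compactly supported perturbations of the identity realise an open set of jets of the last $m$ coordinates at every point. Those coordinates are therefore free. The same argument applies to triangular monotone maps.

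For gradients, $j^r\nabla\phi$ is a linear function of $j^{r+1}\phi$. Thus $\dim Z_r\le d+N_{r+1}$, and $m\le1$ by Lemma 12. Perturbing $\phi=|x|^2/2$ shows that the first coordinate is free.

The set $Z_r$ of a union is the union of the two sets. Jets of an inverse are rational functions of the original jets, and jets of a composition are polynomials in the jets of its factors. Rational maps do not increase dimension, so Lemma 12 gives the three rules. ∎

### A.2 Certification

#### A.2.1 Conventions and first estimates

By Lemma 12 and $K>m(\mathcal C)$, we can fix integers $k>r\ge1$ with
$$KN_r>\dim Z_{r+1},\qquad 2N_{k-r}>N_k. \tag{1}$$
Put $R_0=2k+1$. Let $\beta$ be a large integer, to be chosen in Section A.2.3, and set
$$\ell=\beta+d+k,\qquad L=\ell+2.$$
We work with a bandwidth $h\in\{2^{-1},2^{-2},\dots\}$ and the tolerance $\tau=h^\beta$. All maps $T,T'$ are $(L,M)$-regular members of $\mathcal C$.

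We write $x\lesssim y$ for $x\le Cy$. The constant may depend on the fixed parameters, on $\beta$ and on the $q_v$. It does not depend on $h$, on the maps, or on anything else about the SCM. We write $x\preceq y$ for $x\lesssim h^{-c}y$, where **$c$ depends only on $d,K,r,k$ and not on $\beta$**. Factors hidden in $\preceq$ will be absorbed into $\tau^{-\varepsilon}$ by taking $\beta$ large.

Let $\mathcal G$ be the span of $1$ and $w\mathcal P_R$, with a fixed norm. Write $\mathbb E_0$ for expectation in the untilted population. For $g\in\mathcal G$, define the signed measure
$$Q_vg(\cdot)=\mathbb E_0[g(Y_1)\mathbf 1\{Y_0\in\cdot\}\mid V=v].$$
Its total variation is at most $\sup|g|$.

Fix a smooth even function $\varphi$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,\beta$. With $\varphi_h=h^{-d}\varphi(\cdot/h)$, put
$$\Lambda_{v,T}\,g=\varphi_h*Q_vg-T^*(q_vg)\qquad\text{on }B_{b+2}.$$
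These linear operators do not depend on $\theta$.

Call $T$ *accepted* if $\Delta_b(T)\le\tau$. The measures $Q_vg_v$ and $T^*(q_vg_v)$ equal $\nu_{0,v}$ and $(T^{-1})_\#\nu_{1,v}$ times one constant in $[1/2,3/2]$. The test functions $\partial^\gamma\varphi_h(x-\cdot)$ with $|\gamma|\le r$ have $C^d$ norm $\lesssim h^{-2d-r}$. Convolution with $\varphi_h$ changes $T^*(q_vg_v)$ by $\lesssim\tau$ in $C^r(B_{b+2})$. Hence
$$T\text{ accepted}\quad\Longrightarrow\quad\|\Lambda_{v,T}\,g_v\|_{C^r(B_{b+2})}\preceq\tau\ \text{ for all }v. \tag{2}$$
The $r$-jet of $T^*(q_vg)$ is a smooth function of the $(r+1)$-jet of $T$, which lies in a compact set of invertible jets. Therefore
$$|j^r_x(\Lambda_{v,T}-\Lambda_{v,T'})g|\lesssim|j^{r+1}_x(T-T')|\,\|g\|. \tag{3}$$

Cover $B_{b+1}$ by $\lesssim h^{-2d}$ balls of radius $h^2$ with centres in $B_{b+1}$. We call them *cells*. On a cell with centre $x_0$, use the coordinate $z\in B_1$ given by $x=x_0+h^2z$. Let $\tilde u$ be the Taylor polynomial of $u$ in $z$ at $0$ of degree $\ell$.

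Suppose that $u$ is a coordinate of $T$, or that $u=\Lambda_{v,T}g$ with $\|g\|\le1$. Its $z$-derivatives of order $\ell+1$ are $\lesssim h^{2(\ell+1)}h^{-d-\ell-1}\le\tau$. Thus
$$\|u-\tilde u\|_{C^{k+1}_z(B_1)}\lesssim\tau. \tag{4}$$
Jets of order at most $k+1$ in $x$ and in $z$ differ by factors of at most $h^{-2(k+1)}$, so they are interchangeable under $\preceq$.

#### A.2.2 Maps that are insensitive to tilts are close

We begin with two auxiliary lemmas.

**Lemma 13.** *Given $n_1$ and $n_2$, there are a finite set $\Gamma\subset B_1$ and $c_0>0$ with the following property. For any $n_1$ polynomials $P_i$ of degree at most $n_2$, some $z\in\Gamma$ satisfies $|P_i(z)|\ge c_0\sup_{B_1}|P_i|$ for all $i$.*

*Proof.* Replace zero polynomials by $1$ and normalise all suprema to one. Choose a finite grid $\Gamma$ on which no non-zero polynomial of degree at most $n_1n_2$ vanishes identically. Then $\max_\Gamma\prod_i|P_i|$ is positive and continuous on a compact set of tuples, so it is at least some $c_0>0$. Each factor is at most one. ∎

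We fix $\Gamma$ and $c_0$ for $n_1=K+2N_r+1$ and $n_2=2\ell N_r$.

**Lemma 14.** *Let $x\in B_{b+2}$ and $\delta=|T(x)-T'(x)|>0$. Suppose that $|j^{k+1}_x(T-T')|\le\kappa\delta$ with $\kappa\ge1$. Then every linear functional $\zeta$ of norm one on $k$-jets satisfies*
$$S:=\sup_{p\in\mathcal P_R,\ \|p\|\le1}\big|\zeta\big(j^k_x(T^*-T'^*)(q_vwp)\big)\big|\gtrsim\delta\,\kappa^{-2k(N_k+2)}.$$

*Proof.* Since $q_vw>0$, for $i\le k+1$ the map $j^i_{T(x)}p\mapsto j^i_xT^*(q_vwp)$ is a linear isomorphism whose inverse has norm $\lesssim1$. We prove two lower bounds.

First, choose a $k$-jet at $T(x)$ of norm $\lesssim1$ whose image has $\zeta$-value one. Let $\lambda$ be an affine function with $\lambda(T'(x))=0$, $\lambda(T(x))=1$ and $\|\lambda\|\lesssim1/\delta$. Dividing the chosen jet by that of $\lambda^{k+1}$ gives $p_0\in\mathcal P_k$ with $\|p_0\|\lesssim\delta^{-k}$, such that $\lambda^{k+1}p_0$ has the chosen jet at $T(x)$. Its $k$-jet at $T'(x)$ is zero. Hence
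$$S\gtrsim\delta^{2k+1}. \tag{5}$$

Second, put $\xi=(DT)^{-1}(T'-T)/\delta$. Then $|\xi(x)|\gtrsim1$ and $|j^{k+1}_x\xi|\lesssim\kappa$. The derivative of $T\mapsto T^*q$ in the direction $DT\,\xi$ is $\operatorname{div}(\xi\,T^*q)$. If $\delta\kappa$ is below a small constant, Taylor's formula in the jet of $T$ gives
$$j^k_x(T'^*-T^*)(q_vwp)=\delta\,j^k_x\operatorname{div}\big(\xi\,T^*(q_vwp)\big)+O(\delta^2\kappa^2\|p\|).$$
After relabelling coordinates, $|\xi_1(x)|\gtrsim1$. Consider $(k+1)$-jets of a function $u$ with $\partial^\gamma u(x)=0$ whenever $\gamma_1=0$. On these, the map
$$(\partial^{\gamma+e_1}u(x))_{|\gamma|\le k}\longmapsto(\partial^\gamma\operatorname{div}(\xi u)(x))_{|\gamma|\le k}$$
is triangular when indices are ordered by $|\gamma|$ and then by $\gamma_1$. Its diagonal entries equal $\xi_1(x)$, and all its entries are $\lesssim\kappa$. By Cramer's rule its inverse has norm $\lesssim\kappa^{N_k}$.

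It follows that $S\gtrsim\delta\kappa^{-N_k}$ whenever $\delta\le c'\kappa^{-N_k-2}$, for a small constant $c'$. For larger $\delta$, the claim follows from (5). ∎

Now fix a cell. Let $J_{v,T}(z)$ be the $N_r\times N_R$ matrix of the linear map
$$p\longmapsto j^r_z\widetilde{\Lambda_{v,T}(wp)},\qquad p\in\mathcal P_R.$$
Its entries are polynomials in $z$ of degree at most $\ell$. Put $H=J_{v,T}J_{v,T}^\top+\tau^2I$, and define the *sensitivity* $s_v(T)>0$ by
$$s_v(T)^2=\frac{\sup_{B_1}\det H}{\sup_{B_1}\|\operatorname{adj}H\|}.$$
Here $\operatorname{adj}H$ is the adjugate and the norm is the operator norm. Since $\det H=\lambda_{\min}(H)\|\operatorname{adj}H\|$, we have $s_v(T)\ge\tau$.

**Lemma 15.** *Let $T$ be given.*

*(a) There is $z\in\Gamma$ such that $\lambda_{\min}(J_{v,T}J_{v,T}^\top)(z)+\tau^2\ge c_0s_v(T)^2$ for all $v$.*

*(b) For each $v$ there is an operator $\mathsf A=\sum_{|\gamma|\le r}a_\gamma(z)\partial_z^\gamma$ with polynomial coefficients of degree at most $n_2$ and $\sup_{B_1}|a|=1$, such that*
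$$\big\|\mathsf A\,\widetilde{\Lambda_{v,T}(wp)}\big\|_{C^k_z(B_1)}\lesssim s_v(T)\|p\|\qquad\text{for all }p\in\mathcal P_R.$$

*Proof.* For (a), apply Lemma 13 to the $K$ polynomials $\det H$ and use $\lambda_{\min}(H)=\det H/\|\operatorname{adj}H\|$.

For (b), let $a$ be the column of $\operatorname{adj}H$ with the largest supremum norm, say column $i$. On $B_1$,
$$|J_{v,T}^\top a|^2\le a^\top Ha=\det H\,(\operatorname{adj}H)_{ii}\le s_v(T)^2\sup\|\operatorname{adj}H\|^2\le N_r\,s_v(T)^2\sup|a|^2.$$
Normalising $a$ gives the claim in the supremum norm. All norms on polynomials of bounded degree are equivalent, which gives it in $C^k_z$. ∎

**Lemma 16 (Separation).** *For every $v$ and all $T,T'$, on the cell we have*
$$\|T-T'\|_{C^{k+1}}\preceq s_v(T)+s_v(T').$$

*Proof.* Put $s=s_v(T)+s_v(T')\ge\tau$ and $\delta=\sup_{B_1}|\tilde T-\tilde T'|$. By (4) and equivalence of norms,
$$\|T-T'\|_{C^{k+1}}\preceq\delta+\tau. \tag{6}$$
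It suffices to show $\delta\preceq s$, and we may assume that $\delta$ exceeds a large constant times $\tau$.

Take $\mathsf A$ and $\mathsf A'$ from Lemma 15(b) for $T$ and $T'$. Apply Lemma 13 to all their coefficients and to $|\tilde T-\tilde T'|^2$. This gives a point $z$, corresponding to some $x$, at which each of these polynomials is at least $c_0$ times its supremum in absolute value. By (4), $|T(x)-T'(x)|\gtrsim\delta$.

For a constant-coefficient operator $\mathsf B$ of order at most $k-r$, the expression $(\mathsf B\mathsf Au)(z)$ is a linear functional of $j^k_zu$. The map from $\mathsf B$ to this functional is injective. Indeed, every coefficient of $\mathsf A$ that is not identically zero is non-zero at $z$. So the principal symbol of $\mathsf A$ is non-zero at $z$, and principal symbols multiply.

The pairs $(\mathsf A,z)$ with the stated degree bound, with $\sup|a|=1$, and with $|a_\gamma(z)|\ge c_0\sup|a_\gamma|$ for all $\gamma$ form a compact set. The smallest singular value of this injective map is therefore $\gtrsim1$. The same holds for $\mathsf A'$.

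The two images have dimension $N_{k-r}$ in a space of dimension $N_k$. By (1), they share a functional $\zeta$ of norm one. It is represented both by $\mathsf B\mathsf A$ and by $\mathsf B'\mathsf A'$, with $\|\mathsf B\|,\|\mathsf B'\|\lesssim1$. Lemma 15(b) and (4) give
$$|\zeta(j^k_z\Lambda_{v,T}(wp))|+|\zeta(j^k_z\Lambda_{v,T'}(wp))|\lesssim s\|p\|.$$
The term containing $Q_v$, and with it the unknown coupling, cancels in the difference:
$$\big|\zeta\big(j^k_z(T^*-T'^*)(q_vwp)\big)\big|\lesssim s\|p\|.$$
By (6), Lemma 14 applies with $\kappa\preceq1$. It yields $\delta\preceq s$. ∎

#### A.2.3 Theorem 5: Certification

*Proof.* Let $J$ be a fixed matrix with $i$ rows and $\lambda_{\min}(JJ^\top)\ge s^2$. Since $\theta_v$ is uniform on a ball, the singular value decomposition gives
$$P(|J\theta_v-y|\le\rho)\lesssim(\rho/s)^i\qquad\text{for all }y\text{ and }\rho>0. \tag{7}$$
Fix a cell and a number $t\ge1$ with $c_0t^2\ge2$. The sensitivities do not depend on $\theta$, and neither do the sets and representatives chosen below.

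*Step 1: maps that are sensitive in every stratum are rejected.* For $s\in\{t\tau,2t\tau,4t\tau,\dots\}$ and $z\in\Gamma$, consider the maps with $\min_vs_v(T)\in[s,2s)$ for which Lemma 15(a) holds at $z$. Let $x$ correspond to $z$.

Group these maps by a stratum that attains the minimum. By Lemma 16, each of the $K$ groups has diameter $\preceq s$ in $C^{r+1}$ on the cell. The covering result for $Z_{r+1}$ then splits the maps into $\preceq(s/\tau)^{\dim Z_{r+1}}$ parts, within each of which the $(r+1)$-jets at $x$ differ by at most $\tau$.

Choose a representative $T'$ of a part. If any member of the part is accepted, then (2), (3) and (4) imply
$$\big|j^r_z\widetilde{\Lambda_{v,T'}1}+J_{v,T'}(z)\theta_v\big|\preceq\tau\qquad\text{for all }v.$$
By Lemma 15(a), $\lambda_{\min}(J_{v,T'}J_{v,T'}^\top)(z)\ge c_0s^2/2$ for all $v$. The $\theta_v$ are independent, so by (7) this event has probability $\preceq(\tau/s)^{KN_r}$.

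By (1), the sum over all parts is $\preceq\tau/s$. Summing over $s$ and $z$, we find that outside an event of probability $\preceq1/t$, every accepted map has $\min_vs_v(T)<t\tau$.

*Step 2: the remaining accepted maps fit all tilts.* By Lemma 16, the maps with $\min_vs_v(T)<t\tau$ form at most $K$ groups of diameter $\preceq t\tau$ in $C^{r+1}$ on the cell. Choose a representative $T'$ of a group. There are two cases.

Suppose first that $|\Lambda_{v,T'}(wp)(x)|\ge t^2\tau$ for some $v$, some $x$ in the cell and some $p$ with $\|p\|\le1$. If any member of the group is accepted, then (2) and (3) give
$$|\Lambda_{v,T'}(1+w\theta_v)(x)|\preceq t\tau.$$
By (7) with $i=1$, this has probability $\preceq1/t$.

Otherwise, (3) shows that every member $T$ of the group satisfies $|\Lambda_{v,T}(wp)|\preceq t^2\tau\|p\|$ on the cell, for all $v$ and $p$. If $T$ is accepted, then also $|\Lambda_{v,T}1|\preceq t^2\tau$, by (2) and $1=g_v-w\theta_v$.

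*Step 3: choice of parameters.* We sum over the cells. There is $c_1\ge0$, independent of $\beta$ and $t$, such that outside an event of probability $\lesssim h^{-c_1}/t$, every accepted $T$ satisfies
$$\sup_{B_{b+1}}|\Lambda_{v,T}g|\lesssim h^{-c_1}t^2\tau\|g\|\qquad\text{for all }v\text{ and }g\in\mathcal G.$$
Take $t=h^{-c_1-1}$, which is admissible for small $h$, and fix $\beta\ge(3c_1+2)/\varepsilon$. The exceptional probability is then $\lesssim h$, and the bound becomes
$$\sup_{B_{b+1}}|\Lambda_{v,T}g|\lesssim\tau^{1-\varepsilon}\|g\|. \tag{8}$$
Choose a dyadic $\bar h$ so small that the exceptional probabilities over all dyadic $h\le\bar h$ sum to at most $\eta$. We work outside the union of these events.

*Step 4: from distributions to individuals.* Define
$$\Psi_{y'}(y)=1-w(y)\,e^{|y'|^2}\big(1+2y'\cdot(y-y')\big).$$
Then $\Psi_{y'}(y')=0$. The Hessian of $e^{|y|^2}$ is at least $2I$, so $\Psi_{y'}(y)\ge w(y)|y-y'|^2$. Also $\Psi_{y'}(y)\to1$ as $|y|\to\infty$, uniformly for bounded $y'$. Hence
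$$\Psi_{T(x)}(y)\gtrsim\min(1,|y-T(x)|^2)\qquad\text{for }x\in B_{b+1},\ y\in\mathbb R^d. \tag{9}$$

Let $\chi\ge0$ be smooth, supported in $B_{b+1}$ and equal to one on $B_b$. We can write
$$\chi(x)\Psi_{T(x)}(y)=\sum_i\psi_i(x)e_i(y),$$
where the $e_i$ are the functions $1,w,wy_1,\dots,wy_d$ in $\mathcal G$. The $\psi_i$ are supported in $B_{b+1}$ and have $C^\beta$ norm $\lesssim1$, so $\sup|\varphi_h*\psi_i-\psi_i|\lesssim\tau$. Therefore
$$
\begin{aligned}
\mathbb E_0[\chi(Y_0)\Psi_{T(Y_0)}(Y_1)\mid V=v]
&=\sum_i\int\psi_i\,d(Q_ve_i)\\
&=\sum_i\int\psi_i\,\Lambda_{v,T}e_i\,dx+\int\chi(x)\Psi_{T(x)}(T(x))\,T^*q_v(x)\,dx+O(\tau).
\end{aligned}
$$
The last integral is zero. For accepted $T$, the sum is $\lesssim\tau^{1-\varepsilon}$ by (8). The tilted population has density at most $3$ with respect to the untilted one, so (9) gives $\mathrm{Err}_b(T)\lesssim\tau^{1-\varepsilon}$.

In the setting of (ii), we have $Q_vg=T_v^*(q_vg)$. Convolution with $\varphi_h$ changes this by $\lesssim\tau\|g\|$ on $B_b$. So (8) gives
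$$|T_v^*(q_vg)(x)-T^*(q_vg)(x)|\lesssim\tau^{1-\varepsilon}\|g\|\qquad\text{for }x\in B_b.$$
Take $g(y)=w(y)(y-T(x))_i$. The second term vanishes. The first is $(T_v(x)-T(x))_i$ times a factor that is $\gtrsim1$. Thus $\sup_{B_b}|T-T_v|\lesssim\tau^{1-\varepsilon}$.

*Step 5: conclusion.* If $0<\Delta_b(T)\le\bar h^\beta$, choose the smallest dyadic $h$ with $\Delta_b(T)\le h^\beta$. Then $T$ is accepted and $\tau\le2^\beta\Delta_b(T)$, which proves both claims. If $\Delta_b(T)=0$, let $h\to0$. If $\Delta_b(T)>\bar h^\beta$, both claims hold after enlarging $C$, because their left-hand sides are bounded. ∎

#### A.2.4 Corollaries 6 and 7: Soundness and finite samples

*Proof of Corollary 6.* Take $\varepsilon=1/2$ and let $\eta\to0$. For almost every $\theta$ and all integers $b,M\ge1$, every $(L,M)$-regular map in $\mathcal C$ that passes has $\mathrm{Err}_b=0$. For each $b$, every map in $\mathrm{Diff}$ is $(L,M)$-regular for some $M$. So a passing map satisfies $Y_1=T(Y_0)$ almost surely.

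The converse is immediate. If a map passes, then $Y_0$ has full support, so two passing maps agree everywhere by continuity. ∎

*Proof of Corollary 7.* For regular $T$ and $\psi$ as in Definition 3, both $\psi$ and $\psi\circ T^{-1}$ have norm $\lesssim1$ in the Sobolev space $H^d(\mathbb R^d)$. Hence
$$\sup_T|\widehat\Delta_b(T)-\Delta_b(T)|\lesssim\max_{a,v}\|\widehat\nu_{a,v}-\nu_{a,v}\|_{H^{-d}}.$$
All point masses have the same finite norm in the Hilbert space $H^{-d}$. Each norm on the right therefore has mean $\lesssim n^{-1/2}$ and changes by $\lesssim1/n$ when one observation is replaced. By the bounded differences inequality, the maximum is $\lesssim\delta_n$ with probability at least $1-\alpha$.

Theorem 5(i) gives the first claim. For the second, $\Delta_b(T^f)=0$ implies $\Delta_b(\widehat T)\lesssim\delta_n$, and Theorem 5(ii) applies. ∎

### A.3 Sharpness

#### A.3.1 Theorem 9: Too few covariate values

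*Proof.* We may assume that $\mathcal C$ is itself freely parametrised. Let $I$ be a free set with $|I|>K$.

*Step 1: linearisation.* Write $T[\phi]=h_1[\phi]\circ h_0[\phi]^{-1}$. Under a variation $\dot\phi$,
$$\dot T\circ h_0=\dot h_1-Dh_1(Dh_0)^{-1}\dot h_0=:\mathsf P\dot\phi,$$
where $\mathsf P$ is a $d\times l$ matrix of linear differential operators.

Put $\rho_v=h_1^*(g_vq_v)$. Differentiating the identity $h_0^*T^*(g_vq_v)=\rho_v$ along a curve $\phi_t$ gives
$$h_0^*\,\partial_t\big(T^*(g_vq_v)\big)=\operatorname{div}\big(\rho_v(Dh_1)^{-1}\mathsf P\dot\phi\big)=:\mathsf L_v\dot\phi. \tag{10}$$

Let $\mathbb K$ be the field of rational functions in $u$ and in all derivatives of $\phi,\rho_1,\dots,\rho_K$, regarded as independent variables. Let $\mathsf D_j$ be the total derivative in $u_j$. The entries of $\mathsf P$ and $\mathsf L$ lie in the operator ring $\mathcal D=\mathbb K[\mathsf D_1,\dots,\mathsf D_d]$.

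This ring is a left and right Noetherian domain. It therefore has a skew field of fractions in which finitely many elements have a common denominator on either side (McConnell and Robson, 1987, Chs. 1–2). Ranks below are taken over that skew field. At each $u$, the jets of members of $\Phi$ contain an open set, so rational identities valid on $\Phi$ hold in $\mathbb K$.

*Step 2: $\mathsf P$ has rank greater than $K$.* Put $x_j=F_{0,j}\in\mathbb K$. Let $\partial_1,\dots,\partial_d$ be the $\mathbb K$-linear combinations of the $\mathsf D_j$ with $\partial_jx_i=\delta_{ij}$. They commute, and their monomials form a basis of $\mathcal D$ over $\mathbb K$. The element $y_{i,\gamma}=\partial^\gamma F_{1,i}$ represents $(\partial^\gamma T_i)\circ h_0$. Under a variation of $\phi$, the chain rule gives
$$\dot y_{i,\gamma}-\sum_jy_{i,\gamma+e_j}\dot x_j=\partial^\gamma\mathsf P_i\dot\phi.$$

Suppose that the rows $\mathsf P_i$, $i\in I$, are dependent. Then $\sum_{i\in I,\gamma}a_{i,\gamma}\partial^\gamma\mathsf P_i=0$ with $a_{i,\gamma}\in\mathbb K$ not all zero. Consider the differential form
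$$\omega=\sum_{i\in I,\gamma}a_{i,\gamma}\Big(dy_{i,\gamma}-\sum_jy_{i,\gamma+e_j}\,dx_j\Big).$$
By the relation, $\omega$ has no component along the derivatives of $\phi$. It has none along those of $\rho$ either, so it is a combination of the $du_j$. It also vanishes on each $\partial_j$, and hence on each $\mathsf D_j$. Thus $\omega=0$.

By the Jacobian criterion, the elements $x_j$ and $y_{i,\gamma}$, $i\in I$, are algebraically dependent over $\mathbb R$. This contradicts the freeness of $I$. So $\operatorname{rank}\mathsf P\ge|I|>K$.

*Step 3: a direction that the data cannot see.* The matrix $\mathsf L$ has only $K$ rows, so its kernel has larger dimension than that of $\mathsf P$. Clearing denominators on the right gives a column $\mathsf Q\in\mathcal D^l$ with
$$\mathsf L\mathsf Q=0,\qquad\mathsf P\mathsf Q\ne0. \tag{11}$$
Choose a non-zero polynomial $W$ in $u$ and the jets of $\phi$ and $\rho$ such that, wherever $W\ne0$, the coefficients of $\mathsf Q$ are defined and some coefficient of $\mathsf P\mathsf Q$ is non-zero.

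Since $\Phi$ realises open sets of jets, we can choose $\phi\in\Phi$ and $u_0$ such that $h_0[\phi](u_0)$ lies in the interior of $B_b$ and $W$ remains a non-zero polynomial in the jets of $\rho$ at $u_0$. Set $T^f=T[\phi]$.

For large $R$, the map from $\theta$ to the relevant jets of $(\rho_v)_v$ at $u_0$ is affine and surjective. Hence $W\ne0$ at $u_0$ for almost every $\theta$. Fix such a $\theta$. Choose a smooth function $\chi$ with compact support in the set where $W\ne0$, such that $\mathsf P\mathsf Q\chi(u_0)\ne0$.

*Step 4: following this direction to all orders.* Consider the equation
$$\partial_t\phi_t=\mathsf Q\big[\phi_t,\rho[\phi_t]\big]\chi,\qquad\phi_0=\phi, \tag{12}$$
where $\rho_v[\phi_t]=h_1[\phi_t]^*(g_vq_v)$. We do not need an exact solution. Near $\phi$, the right-hand side is a smooth function of $u$ and a finite jet of $\phi_t$, and it vanishes outside the support of $\chi$. Repeated differentiation at $t=0$ therefore determines all Taylor coefficients of $\phi_t-\phi$ in $t$, as smooth functions supported there.

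By Borel's lemma, there is a smooth curve $\phi_t$ with these coefficients that equals $\phi$ outside the support of $\chi$. It lies in $\Phi$ for small $t$. It satisfies (12) up to a residual that is $O(|t|^N)$ for every $N$, in every $C^j$ norm.

Put $T_t=T[\phi_t]$. The identity $\mathsf L\mathsf Q=0$ holds along the whole curve. By (10), $\partial_tT_t^*(g_vq_v)$ is therefore supported in a fixed compact set and is $O(|t|^N)$ for every $N$. Integrating in $t$ gives the total variation bound.

Finally, $\partial_tT_t|_{t=0}$ is non-zero at $h_0[\phi](u_0)$. So $|T_t-T^f|\ge c'|t|$ on a fixed open subset of $B_b$ for small $t$, and $\mathrm{Err}_b(T_t)\ge ct^2$. ∎

#### A.3.2 Proposition 10: Exponent and boundary case

*Proof.* (i) Fix $T\in\mathcal C$ and the densities $q_v$. Let $Y_0=T^{-1}(Y_1)\pm se_1$ with an independent fair sign. The sign remains independent after tilting. Uniformly in $\theta$, we have $\mathrm{Err}_b(T)\ge cs^2$ for small $s$.

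The density of $Y_0$ is the average of two opposite translates of the smooth density of $T^{-1}(Y_1)$. Hence $\Delta_b(T)\le Cs^2$. Letting $s\to0$ excludes every exponent greater than one.

(ii) For $m=1$, let $Y_0$ and $Y_1$ be independent standard Gaussian vectors. They remain independent after tilting, and their densities are positive Schwartz functions. The triangular monotone (Knothe–Rosenblatt) map between them is a smooth diffeomorphism in $\mathcal B_1$. It passes the test and is wrong almost surely.

For $m\ge2$, let $Y_0=Y_1$ and write $y=(y',z)$ with $z\in\mathbb R^m$. Let $q_1$ be standard Gaussian, and take
$$q_2\propto q_1e^{-z_1^2-z_2^2},\qquad q_v\propto q_1e^{z_v}\quad(3\le v\le m).$$
Let $p_v$ be the tilted densities and $l_v=\log(p_v/p_1)$. Tilting changes each $l_v$ by a bounded function whose gradient vanishes at infinity. So the map $F=(y',l_2,\dots,l_m)$ is proper, and $D_z(l_2,\dots,l_m)$ has rank $m-1$ at some point.

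Define a vector field $\xi$ by $\xi\cdot\nabla u=\det D_z(u,l_2,\dots,l_m)$ for all smooth $u$. It is divergence-free by the Piola identity, it satisfies $DF\,\xi=0$, and it is not identically zero. For a suitable smooth compactly supported $\chi$, the field $X=\chi(F)\,\xi/p_1$ is non-zero and has compact support. For every $v$,
$$\operatorname{div}(p_vX)=\operatorname{div}\big(e^{l_v}\chi(F)\,\xi\big)=0.$$
The flow of $X$ thus preserves every $p_v$ and fixes $y'$. At small non-zero times it is a map in $\mathcal B_m$ that passes the test and differs from the true map $\mathrm{id}$ on an open set. ∎
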